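\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\cA}{\mathcal A}
\newcommand{\eps}{\varepsilon}
\newcommand{\hT}{\widehat T}
\newcommand{\hD}{\widehat D}

\title{Rank-Weighted Asymptotically Optimal Sequential Testing\\
with Arbitrarily Many Hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines, to first order, how much prior weights can shorten a
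sequential multiple test that controls both family-wise error rates. Bose and
Bartroff proved that weighted gap procedures are asymptotically optimal when the
number of hypotheses satisfies $J=o(\kappa^{1/4})$ and the weights are not too
dispersed, where $\kappa$ is the absolute logarithm of the error level. In that
regime the weights have no first-order effect. We introduce a procedure that uses
only the ranking of the weights. Among all procedures with the same error control,
it asymptotically minimizes the average expected sample size simultaneously under
every prior that agrees with the ranking, and we give the minimum explicitly. The
only growth condition is that the streams pose $e^{o(\kappa)}$ distinct testing
problems; $J$ and the weights are unrestricted. Under every signal set, and however
misleading the weights, the procedure is asymptotically no slower than the weighted
or unweighted gap procedures. It is optimal at every signal set when
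$\log J=o(\kappa)$, and this condition cannot be relaxed for any procedure.
\end{abstract}

\section{Introduction}

Experiments that monitor many data streams usually begin with some idea of where
the signals lie. Genes come with scores from earlier studies, and treatments with
results from earlier phases. Since \citet{Holm79}, such information has been
expressed through a positive weight for each hypothesis. When the data arrive
sequentially, one hopes that good weights will end the experiment sooner and that
bad weights will not prolong it.

\citet{BB25} brought weights into the sequential optimality theory of
\citet{SF17}. They add $\log W_j$ to the $j$th log-likelihood ratio and apply the
gap or gap-intersection rule. Their main result is that the expected sample size
(ESS) remains first-order optimal at every signal set. With $J$ hypotheses and
$\kappa=|\log\alpha|$, this is proved for fixed $J$, and more generally when
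$J=o(\kappa^{1/4})$ and the log-weights are $o(\kappa)$. Under these conditions
weighted and unweighted procedures have the same leading term. The theory therefore
does not say what weights can gain or how they should be used, although the
simulations in that paper show both gains and losses.

We answer these questions for arbitrary $J$ and arbitrary weights. Our Rank-Weighted
Procedure keeps only the order of the $W_j$. It assigns new weights to each candidate
signal set, according to how far that set departs from the order. When the streams
pose $e^{o(\kappa)}$ distinct testing problems, and in particular when they all pose
the same one, we prove the following.
\begin{itemize}
\item The procedure asymptotically minimizes the average ESS under every prior that
agrees with the ranking. It also minimizes, for every signal set $A$, the largest ESS
over the sets that are ranked at least as well as $A$. The competitors are all
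procedures with the same error control, including those designed for the given prior
or set (Theorem~\ref{thm-main}).
\item At every signal set it is asymptotically at least as fast as the procedures of
\citet{BB25} and \citet{SF17}, however their thresholds are calibrated
(Corollary~\ref{cor-dom}). Its advantage over the weighted gap procedure with the
published threshold can be an unbounded factor (Section~\ref{sec-gauss}).
\item It is optimal at every signal set, which is the conclusion of \citet{BB25},
under the sole condition $\log J=o(\kappa)$. Without this condition no procedure has
that property in general (Corollary~\ref{cor-point}).
\end{itemize}

Section~\ref{sec-setup} fixes notation and Section~\ref{sec-back} reviews earlier
work. Section~\ref{sec-proc} defines the procedure and states its error control.
Optimality is established in Section~\ref{sec-ao} and carried over to random weights
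in Section~\ref{sec-random}. Section~\ref{sec-gauss} evaluates the results for
Gaussian data. The Appendix contains the proof of error control and three lemmas on
random walks.

\section{Setup and Notations}\label{sec-setup}

There are $J$ independent streams of i.i.d.\ observations. Stream
$j\in[J]=\{1,\dots,J\}$ has law $P_0^j$ (a null) or $P_1^j$ (a signal), and
$\lambda^j(n)$ is the log-likelihood ratio (LLR) of $P_1^j$ to $P_0^j$ after $n$
observations. We write $\PP_A$ and $\EE_A$ for probability and expectation when $A$
is the set of signals. With $I_1^j=\EE_1^j\lambda^j(1)$ and
$I_0^j=-\EE_0^j\lambda^j(1)$, we assume that
\begin{equation}\label{eq-ass}
I_i^j\ge\eta>0,\qquad \EE_i^j[\lambda^j(1)^2]\le\nu^2<\infty,\qquad
i\in\{0,1\},\ j\in[J].
\end{equation}
This is the assumption of \citet{BB25}, stated uniformly in $j$. Throughout, $C$
denotes a constant that depends only on $(\eta,\nu)$ and may change between
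occurrences.

The streams are partitioned into $K$ \emph{types}, and streams of one type share the
pair $(P_0^j,P_1^j)$. One may always take $K=J$, and one may take $K=1$ when all
streams pose the same problem. The signal set is known to belong to
$\cA=\{A\subseteq[J]:l\le|A|\le u\}$, where $0\le l\le u\le J$, $u>0$ and $l<J$.

\begin{definition}[Admissible Procedures]
For $\alpha,\beta\in(0,1)$, the class $\Delta$ consists of the pairs $(T,D)$ of a
stopping time and a set of rejections, determined by the data up to time $T$, whose
family-wise error rates (FWE) satisfy
\[
\PP_A(D\setminus A\ne\emptyset)\le\alpha,\qquad
\PP_A(A\setminus D\ne\emptyset)\le\beta\qquad\text{for all }A\in\cA.
\]
\end{definition}

A known signal count $m$ corresponds to $l=u=m$ and $\alpha=\beta$. We put
$\kappa=|\log(\alpha\wedge\beta)|$ if $l>0$ and $u<J$. Otherwise we put
$\kappa=|\log(\alpha\vee\beta)|$, because only one kind of error is possible under
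$\emptyset$ and under $[J]$.

Label the streams so that $W_1\ge\dots\ge W_J>0$, and say that $i$ is \emph{above}
$j$ if $i<j$. A \emph{cut} divides the streams of one type into an upper and a lower
part, either of which may be empty.

\begin{definition}[Monotone Priors]
Write $A'\preceq A$ if the two sets have equally many members of each type and, at
every cut, $A'$ has no more members below the cut than $A$. A probability
distribution $\pi$ on $\cA$ is \emph{monotone} if $\pi(A')\ge\pi(A)$ whenever
$A'\preceq A$.
\end{definition}

Thus $A'\preceq A$ means that $A'$ arises from $A$ by moving signals upward within
their types; this is the order of \citet{Gale68}. Equivalently, $A'$ has the same
counts as $A$ and no more non-members above any cut. Monotone priors include the
uniform prior and every $\pi(A)\propto f(|A|)\prod_{j\in A}\phi(W_j)$ with $\phi$
positive and nondecreasing. In particular they include the case in which the weights
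are prior odds.

To \emph{flip} a stream is to move it into or out of a set. Put
$\xi_A^j=\lambda^j$ for $j\notin A$ and $\xi_A^j=-\lambda^j$ for $j\in A$. The
likelihood ratio of $\PP_B$ to $\PP_A$ at time $n$ is then
$\exp\sum_{j\in A\triangle B}\xi_A^j(n)$.

\section{Background and Related Work}\label{sec-back}

For fixed $J$, \citet{SF17} proved first-order optimality of the gap and
gap-intersection rules. Other error metrics are treated by \citet{SF19} and
\citet{HB21}, and more than two hypotheses per stream by \citet{Xing26}.
\citet{LS26} show that the excess ESS of such rules stays bounded as the error levels
vanish. Their result is sharper than ours for fixed $J$, but their general bound on
the excess is proportional to $|\cA|$. \citet{MN14} and \citet{XF22} let
$J\to\infty$ in a different problem, where each stream is stopped separately and the
average sample size is minimized. The closest work is \citet{BB25}, whose
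Theorems~5.1--5.4 and~6.1--6.2 give the optimality statements that we strengthen.

In fixed samples, weighting is studied by \citet{Holm79} and \citet{GRW06}, and
weights learned from the data by \citet{Durand19}. \citet{LB17} and \citet{CCZ22}
use a prior ranking of the hypotheses to gain power under false discovery rate
control, the latter by estimating monotone prior probabilities. We take from this
literature the idea of trusting the order of the side information more than its
numerical values.

Several of our tools are classical. Stopping on a sum of likelihood ratios is the
principle of the multihypothesis test of \citet{BV94}. The function $w$ below plays
the role of a universal code for the integers \citep{Elias75}. The function $H$ is
the error exponent of \citet{Hoeffding65} and \citet{Blahut74}. Our estimates for sums
of exponentials of random walks are nonasymptotic forms of the fractional-moment and
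truncated second-moment arguments used for the random energy model
\citep{Derrida81,BBM05}. The sharing of an error budget among decisions has an
analogue in coding with unequal message protection \citep{STD15}.

\section{The Rank-Weighted Procedure}\label{sec-proc}

Fix a set $A$, and call $A$ and $A^c$ its two \emph{sides}. Two streams of the same
type are \emph{inverted} if the upper one is in $A^c$ and the lower one is in $A$.
Let $s_j=s_j(A)$ be the number of streams inverted with $j$.

Each type splits into two opposite \emph{lists}: its streams in $A^c$, read from the
top down, and its streams in $A$, read from the bottom up. Then
\begin{equation}\label{eq-list}
\text{$j$ is inverted with exactly the first $s_j$ streams of the opposite list,}
\end{equation}
and $s_j$ is nonincreasing along each list. Hence
\[
R_j=\{i\text{ in the list of }j:\ s_i\ge s_j\}
\]
is an initial segment of the list of $j$. Let $b_j=b_j(A)=|R_j|$. Define
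\[
w(s)=(1+s)\{2+\log(1+s)\}^2,\qquad a_j(A)=\frac{K\,w(s_j)}{b_j},
\]
and note that $\sum_{s\ge0}1/w(s)\le\frac14+\frac12<1$ by comparison with an
integral. Our statistics are
\[
U_A(n)=\sum_{k\in A}a_k(A)e^{-\lambda^k(n)},\qquad
V_A(n)=\sum_{j\notin A}a_j(A)e^{\lambda^j(n)}.
\]

\begin{definition}[Rank-Weighted Procedure]
A set $A\in\cA$ is \emph{certified} at time $n$ if
\begin{enumerate}
\item $U_A(n)V_A(n)\le(\alpha\wedge\beta)/64$;
\item $V_A(n)\le\beta/8$ or $|A|=u$; and
\item $U_A(n)\le\alpha/8$ or $|A|=l$.
\end{enumerate}
The procedure stops at the first time $\hT\ge1$ at which some set is certified. Its
decision $\hD$ is such a set, chosen by any fixed rule.
\end{definition}

\begin{proposition}[FWE Control]\label{prp-fwe}
For all $J$, all weights and all $\alpha,\beta\in(0,1)$, we have
$(\hT,\hD)\in\Delta$.
\end{proposition}

The proof is in the Appendix. Finiteness of $\hT$ follows from
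Proposition~\ref{prp-upper}.

\begin{remark}[Relation to the Weighted Gap]
The quantity $-\log(U_AV_A)$ is a smoothed gap between weighted LLRs, with weight
$a_j$ on non-members and $1/a_k$ on members. Up to the factor $K$ and logarithms, a
non-member receives the ratio of the number of members below it to the number of
non-members above it. This is an estimate of its odds of being a signal, computed
from the candidate set itself. The factor $1/b_j$ is what makes error control
delicate, since it is not available from a union bound over streams.
\end{remark}

\begin{remark}[Computation]
When $l=u$, the sets need not be enumerated. We have
$U_AV_A=\min_{t>0}(tU_A+V_A/t)^2/4$. For fixed $t$, the expression $tU_A+V_A/t$ is a
sum over the maximal runs of members and of non-members in each type. The term for a
run depends only on its endpoints, the number of members preceding it, and the total
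for its type. Dynamic programming therefore minimizes it in time polynomial in $J$.
Restricting $t$ to powers of $2$ loses at most a factor $9/8$ in $U_AV_A$, and such
a factor affects only the constants $C$ below.
\end{remark}

\section{Asymptotic Optimality Analysis}\label{sec-ao}

\subsection{The Optimal Sample Size}

For a set $A$ and a stream $j$, let $g(\theta)=-\log\EE_Ae^{\theta\xi_A^j(1)}$ for
$\theta\in[0,1]$. This function depends only on the type and side of $j$. For real
$n,x\ge0$ put
\begin{equation}\label{eq-H}
H(n,x)=\sup_{0<\theta\le1}\frac{ng(\theta)-(1-\theta)x}{\theta},\qquad
H_j(n)=H(n,\log b_j).
\end{equation}
By Lemma~\ref{lem-basic}, $H_j$ is continuous, nondecreasing and unbounded, and
$0\le H_j(n)\le\nu n$.

A \emph{move} for $A$ is a set $M$ of one or two streams, with an error level
$\eps_M$, of one of the following forms:
\begin{itemize}
\item $M=\{k,j\}$ with $k\in A$ and $j\notin A$, and $\eps_M=\alpha\wedge\beta$;
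\item $M=\{j\}$ with $j\notin A$, provided $|A|<u$, and $\eps_M=\beta$;
\item $M=\{k\}$ with $k\in A$, provided $|A|>l$, and $\eps_M=\alpha$.
\end{itemize}
Flipping the streams of a move gives a set in $\cA$ under which the decision $A$ is
an error of a kind controlled at level $\eps_M$. Define
\begin{equation}\label{eq-L}
y_M=|\log\eps_M|+\sum_{j\in M}\log(1+s_j),\qquad
L_A=\min\Big\{n\ge0:\sum_{j\in M}H_j(n)\ge y_M\text{ for all moves }M\Big\}.
\end{equation}
By continuity, equality holds at $n=L_A$ for some move, which we call \emph{binding}.
Finally, let
\[
\delta=\alpha+\beta+\sqrt{\log\{K(\kappa+2)\}/\kappa}.
\]

\begin{theorem}[Asymptotic Optimality of the Rank-Weighted Procedure]\label{thm-main}
Assume \eqref{eq-ass} and $\delta\le1$. The following hold for all $J$, $l$, $u$ and
all weights.
\begin{enumerate}
\item For every monotone prior $\pi$, with $L_\pi=\sum_A\pi(A)L_A$,
\[
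(1-C\delta)L_\pi\le\inf_{(T,D)\in\Delta}\sum_A\pi(A)\EE_AT
\le\sum_A\pi(A)\EE_A\hT\le(1+C\delta)L_\pi.
\]
\item For every $A\in\cA$,
\[
(1-C\delta)L_A\le\inf_{(T,D)\in\Delta}\max_{A'\preceq A}\EE_{A'}T
\le\max_{A'\preceq A}\EE_{A'}\hT\le(1+C\delta)L_A.
\]
\end{enumerate}
Thus, if $\alpha,\beta\to0$ and $\log K=o(\kappa)$, the procedure is asymptotically
optimal in both senses, uniformly in $J$, the weights, $\pi$ and $A$.
\end{theorem}

\begin{remark}[No Price of Weighting]
Let $K=1$ and $l=u=m$. At $A=\{1,\dots,m\}$, part~2 says that $\hT$ is as fast as the
best procedure designed for that one set. At $A=\{J-m+1,\dots,J\}$ it says that $\hT$
is minimax over all signal sets. So the full benefit of a correct ranking is obtained
with no first-order loss in the worst case. By part~1, knowing the exact prior odds
brings no first-order gain over knowing their order.
\end{remark}

The theorem follows from the three propositions below. We use the abbreviations
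\[
\Lambda_A=2+\log\big(1+\max_js_j(A)\big),\qquad \ell_A=\log\{K(L_A+2)\}.
\]
Every move satisfies $y_M\le2\nu L_A$. A stream with $s_j>0$ belongs to a move with
two elements. Therefore
\begin{equation}\label{eq-size}
L_A\ge\kappa/(2\nu),\qquad \Lambda_A\le2+2\nu L_A,\qquad
\log(K\Lambda_A)\le C\ell_A.
\end{equation}

\subsection{The Upper Bound}

\begin{proposition}[Expected Stopping Time]\label{prp-upper}
For all $\alpha,\beta\in(0,1)$ and $A\in\cA$,
$\EE_A\hT\le L_A+C(\sqrt{L_A\ell_A}+\ell_A)$.
\end{proposition}

\begin{proof}
Write $L=L_A$ and $\Lambda=\Lambda_A$. Divide each list into \emph{cells} according
to the value of $\lfloor\log_2(1+s_j)\rfloor$. Each side has at most $2K\Lambda$
cells. Represent a cell $G$ by its last stream, which has the smallest $s_j$ and the
largest $b_j$ in $G$. Denote the values $s_j$, $b_j$, $H_j(L)$ of this stream by
$s_G$, $b_G$, $H_G$. Put
\[
Z_G(n)=\sum_{i\in G}b_i^{-1}e^{\xi_A^i(n)}.
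\]
Since $w(s_i)\le2(1+s_G)\Lambda^2$ on $G$, each of $U_A(n)$ and $V_A(n)$ is at most
\begin{equation}\label{eq-cell}
4K^2\Lambda^3\max_G(1+s_G)Z_G(n),
\end{equation}
the maximum being over the cells of the corresponding side.

We claim that $\sum_{i\in G}1/b_i\le\Lambda$. If $s_G=0$, then $s_i=0$ throughout
$G$, each $b_i$ is the length of the whole list, and the sum is at most $1$. If
$s_G\ge1$, all of $G$ is inverted with the first stream of the opposite list, so
$|G|\le\max_js_j$. As $b_i$ is at least the position of $i$ in its list, the sum is at
most $1+\log|G|\le\Lambda$. For $0<\theta\le1$, subadditivity of $x^\theta$ now gives
\begin{equation}\label{eq-frac}
\EE_AZ_G(n)^\theta\le e^{-ng(\theta)}\sum_{i\in G}b_i^{-\theta}
\le\Lambda\exp\{-ng(\theta)+(1-\theta)\log b_G\}.
\end{equation}

Let $n=L+d$ be an integer with $d>0$, and set $\Gamma=c_1d^2/(L+d)$, with $c_1$ from
Lemma~\ref{lem-grow}. If $H_G>0$, Markov's inequality and \eqref{eq-frac}, with the
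$\theta$ of that lemma, yield
\[
\PP_A\big(Z_G(n)>e^{-H_G-\Gamma/2}\big)\le\Lambda e^{-\Gamma+\theta\Gamma/2}
\le\Lambda e^{-\Gamma/2}.
\]
If $H_G=0$, taking $\theta=1$ yields
$\PP_A(Z_G(n)>e^{\Gamma/4})\le\Lambda e^{-\Gamma/4}$. With probability at least
$1-4K\Lambda^2e^{-\Gamma/4}$, none of these events occurs.

Suppose that none occurs, and let $M$ be a move formed by representatives of cells.
For these cells $\sum H_G\ge y_M>0$, so at least one has $H_G>0$. Hence
\[
\prod_G(1+s_G)Z_G(n)\le e^{-y_M-\Gamma/4}\prod_G(1+s_G)=\eps_Me^{-\Gamma/4}.
\]
By \eqref{eq-cell}, $A$ is then certified provided
$1024K^4\Lambda^6e^{-\Gamma/4}\le1$. Whether or not this proviso holds, we obtain
\[
\PP_A(\hT>L+d)\le1024K^4\Lambda^6\exp\{-c_1d^2/(4L+4d)\}.
\]
Use the bound $1$ for $d\le C(\sqrt{L\ell_A}+\ell_A)$, and sum the last display over
the remaining $n$. Since $d^2/(L+d)\ge\frac12\min(d^2/L,d)$, the result follows from
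\eqref{eq-size}.
\end{proof}

\subsection{The Lower Bounds}

Both lower bounds compare a signal set with a mixture of its neighbors. Let $M$ be a
binding move for $A$, and let $|A'|=|A|$. For each $j\in M$, let $S_j$ be a set of at
least $b_j(A)/2$ streams of the type of $j$, with $S_j\subseteq A'$ if $j\in A$ and
$S_j\cap A'=\emptyset$ if $j\notin A$. A \emph{neighbor} of $A'$ is a set obtained by
flipping one stream from each $S_j$. Let $\QQ_{A'}$ be the uniform mixture of $\PP_B$
over the neighbors $B$. Neighbors belong to $\cA$, and for $(T,D)\in\Delta$ and any
$B$,
\begin{equation}\label{eq-budget}
\sum_{A'}\PP_B(D=A')\le\eps_M,
\end{equation}
where the sum runs over any collection of sets $A'$ from which $B$ is obtained by a
move of the same form as $M$.

\begin{lemma}[Early Stopping]\label{lem-early}
In this setting, suppose that $(T,D)\in\Delta$ and $\QQ_{A'}(D=A')\le e^{z-y_M}$ for
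some $z\ge0$. Then, for $0<d\le L_A$,
\begin{equation}\label{eq-early}
\PP_{A'}(T\le L_A-d)\le17(\alpha+\beta)+C(1+z)L_A/d^2.
\end{equation}
Consequently $\EE_{A'}T\ge\{1-17(\alpha+\beta)\}L_A-C\sqrt{(1+z)L_A}$.
\end{lemma}

\begin{proof}
Let $t=\lfloor L_A-d\rfloor$, $n=L_A-d/2$, $h=\sum_{j\in M}H_j(n)$ and
$E=\{T\le t,D=A'\}$. The likelihood ratio of $\QQ_{A'}$ to $\PP_{A'}$ at time $t$ is
\[
\prod_{j\in M}\frac1{|S_j|}\sum_{i\in S_j}e^{\xi^i_{A'}(t)}.
\]
By Lemma~\ref{lem-avg}, it is at least $e^{-h}/16$ outside an event of
$\PP_{A'}$-probability at most $CL_A/d^2$. Hence
\[
\PP_{A'}(E)\le CL_A/d^2+16e^h\,\QQ_{A'}(D=A').
\]
If $h=0$, the last term is at most $16\eps_M$ by \eqref{eq-budget}. If $h>0$,
Lemma~\ref{lem-grow} gives $h\le y_M-v$ with $v=c_1d^2/(4L_A)$. The last term is then
at most $16e^{z-v}$, and $\min(1,e^{z-v})\le(1+z)/v$. Adding
$\PP_{A'}(D\ne A')\le\alpha+\beta$ proves \eqref{eq-early}. The bound on the mean
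follows by integrating $\min\{1,C(1+z)L_A/d^2\}$ over $d$.
\end{proof}

\begin{proposition}[Lower Bound for the Worst Case]\label{prp-minimax}
For each $(T,D)\in\Delta$ and $A\in\cA$ there is $A'\preceq A$ for which the
conclusions of Lemma~\ref{lem-early} hold with $z=\log4$.
\end{proposition}

\begin{proof}
The \emph{profile} of a set at a cut is the pair (members below, non-members above).
We use the following fact. Suppose $A'$ and $A$ have equally many members of a type,
and the profile of $A'$ at a cut is coordinatewise at most the profile of $A$ at some
other cut. Then the inequality defining $A'\preceq A$ holds at the first cut. Indeed,
if the first cut is the higher one, compare members below; otherwise compare
non-members above. The inequality also holds at any cut where the profile of $A'$ has
a zero coordinate.

Let $M$ be binding for $A$. At the cut just beyond the last stream of $R_j$, the set
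$A$ has profile $(\bar p_j,\bar q_j)$, equal to $(s_j,b_j)$ if $j\notin A$ and to
$(b_j,s_j)$ if $j\in A$. Define $(p_j,q_j)$ by replacing $s_j$ with
$\lfloor s_j/2\rfloor$ and $b_j$ with $\lceil b_j/2\rceil$.

First suppose that $M=\{j,j'\}$ with both streams of one type, named so that
$\bar p_j\ge\bar p_{j'}$. Since $\lfloor x/2\rfloor+\lceil y/2\rceil\le x\vee y$ for
nonnegative integers $x,y$,
\[
p_j+p_{j'}\le\bar p_j,\qquad q_j+q_{j'}\le\bar q_j\vee\bar q_{j'}.
\]
We may therefore rearrange this type, keeping its number of members, in four
consecutive blocks from top to bottom:
\begin{itemize}
\item a block of members only;
\item a window $X_j$ containing $p_j$ members and $q_j$ non-members;
\item a window $X_{j'}$ containing $p_{j'}$ members and $q_{j'}$ non-members;
\item a block of non-members only.
\end{itemize}
Other types are left as in $A$. Let $\mathcal F$ be the family of sets given by all
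arrangements inside the windows. At a cut in $X_j$, the profile of any
$A'\in\mathcal F$ is at most $(p_j+p_{j'},q_j)\le(\bar p_j,\bar q_j)$. At a cut in
$X_{j'}$ it is at most $(p_{j'},q_j+q_{j'})$, which is dominated by
$(\bar p_{j'},\bar q_{j'})$ or by $(\bar p_j,\bar q_j)$. At other cuts of this type it
has a zero coordinate. So $A'\preceq A$. If $M$ is a singleton or its streams have
different types, use a single window in each type concerned; the same argument
applies.

For $A'\in\mathcal F$ and $j\in M$, let $S_j$ be the $\lceil b_j/2\rceil$ streams of
$X_j$ on the side corresponding to $j$. Let $\mathcal G$ be the family of all the
resulting neighbors. Each $A'$ has $N=\prod_j\lceil b_j/2\rceil$ neighbors. Each
$B\in\mathcal G$ is a neighbor of exactly $N'=\prod_j(\lfloor s_j/2\rfloor+1)$ sets of
$\mathcal F$. Thus $|\mathcal F|N=|\mathcal G|N'$, and \eqref{eq-budget} gives
\[
\frac1{|\mathcal F|}\sum_{A'\in\mathcal F}\QQ_{A'}(D=A')
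\le\frac{|\mathcal G|\,\eps_M}{|\mathcal F|N}=\frac{\eps_M}{N'}\le4e^{-y_M}.
\]
Some $A'\in\mathcal F$ therefore satisfies the hypothesis of Lemma~\ref{lem-early}.
\end{proof}

A monotone prior need not be close to uniform on any such window, so the average case
requires a different argument. We compare the prior mass of a set with that of
better-ranked sets which share one of its neighbors.

\begin{proposition}[Lower Bound for Monotone Priors]\label{prp-bayes}
For each $(T,D)\in\Delta$ and each monotone $\pi$,
\[
\sum_A\pi(A)\EE_AT\ge
\sum_A\pi(A)\Big[\{1-17(\alpha+\beta)\}L_A-C\sqrt{L_A\ell_A}\Big]-C.
\]
\end{proposition}

\begin{proof}
\emph{Step 1: labels.} For each $A$ fix a binding move $M=M(A)$. To each $j\in M$ we
attach a level $h_j$ and sets $S_j$, $Y_j$. If $s_j=0$, put $h_j=*$, let $S_j=R_j$ be
the whole list of $j$, and put $Y_j=\emptyset$.

Suppose $s_j\ge1$. By \eqref{eq-list}, each of the $s_j$ streams $i$ inverted with $j$
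is inverted with all of $R_j$, so $s_i\ge b_j$. On these streams
$\lfloor\log_2s_i\rfloor$ takes at most $2\Lambda_A$ values. Let $h_j$ be a most
frequent value and $Y_j$ the streams attaining it. Let $S_j$ be the first $2^{h_j}$
streams in the list of $j$. Then $|S_j|\ge b_j/2$, and every stream of $S_j$ is
inverted with every stream of $Y_j$.

In both cases,
\begin{equation}\label{eq-N}
N_j:=\max(1,|Y_j|)\ge\frac{1+s_j}{4\Lambda_A}.
\end{equation}
These sets $S_j$ define the neighbors of $A$ and the mixture $\QQ_A$. The
\emph{label} $\omega(A)$ records the side, type and level of each $j\in M$. It
determines the form of the move, and hence $\eps_M$, which we write as $\eps_\omega$.

\emph{Step 2: an auxiliary measure.} Given a label $\omega$, generate a set as
follows. Draw $A''$ from $\pi$. For each entry of $\omega$, with level $h$, draw a
position uniformly from $\{1,\dots,2^{h+1}\}$ in the list of $A''$ with that side and
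type. If $h=*$, draw it uniformly from the whole list. Flip the streams in these
positions, abandoning the draw if a position does not exist. Let $\mu_\omega$ be the
resulting measure, which has total mass at most $1$. We claim that if
$\omega(A)=\omega$ and $B$ is a neighbor of $A$, then
\begin{equation}\label{eq-mu}
\mu_\omega(B)\ge\pi(A)\prod_{j\in M}\frac{N_j}{2|S_j|}.
\end{equation}

Let $i_j\in S_j$, $j\in M$, be the streams flipped to obtain $B$. For each $j\in M$
choose
\[
k_j\in\{i_j\}\cup\big(Y_j\setminus\{i_{j'}:j'\in M,\ j'\ne j\}\big).
\]
There are at least $N_j$ choices. They all belong to $B$ if $j\notin A$, and all lie
outside $B$ if $j\in A$. Let $A''$ be $B$ with the $k_j$ flipped. Different choices
give different sets $A''$.

The difference between the indicator vectors of $A''$ and $A$ is a sum of one term for
each $j\in M$. That term vanishes if $k_j=i_j$. Otherwise it exchanges the inverted
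pair $i_j,k_j$, which moves a member upward within its type. Hence $A''\preceq A$ and
$\pi(A'')\ge\pi(A)$.

Next we locate $k_j$ in its list for $A''$. Suppose $j\notin A$ and $h_j\ne*$. The
position of $k_j$ is the number of non-members of $A''$ of its type at or above $k_j$.
Since $A''\preceq A$, this is at most the corresponding number for $A$. The latter is
$s_{k_j}(A)<2^{h_j+1}$ if $k_j\in Y_j$, and is at most $2^{h_j}$ if $k_j=i_j$. For
$j\in A$ the same holds with members at or below $k_j$. If $h_j=*$, the list has length
$|S_j|$. So, starting from $A''$, the draw produces $B$ with probability at least
$\prod_j(2|S_j|)^{-1}$. Summing over the choices of the $k_j$ proves \eqref{eq-mu}.

\emph{Step 3: summation.} By \eqref{eq-mu} and \eqref{eq-budget},
\[
\sum_{A:\,\omega(A)=\omega}\pi(A)\,\QQ_A(D=A)\prod_{j\in M}N_j
\le4\sum_B\mu_\omega(B)\sum_A\PP_B(D=A)\le4\eps_\omega,
\]
where the inner sum is over the sets with label $\omega$ that have $B$ as a neighbor.
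Put $\rho_A=e^{y_{M(A)}}\QQ_A(D=A)$. By \eqref{eq-N},
\[
\sum_{A:\,\omega(A)=\omega}\pi(A)\Lambda_A^{-2}\rho_A\le64.
\]
Multiply this by the product of $K^{-1}(h+1)^{-2}$ over the entries of $\omega$,
reading $*$ as $0$. These multipliers sum to at most $15$ over all labels. The
multiplier of $\omega(A)$ is at least $(16K^2\Lambda_A^4)^{-1}$, because
$h_j+1\le2\Lambda_A$. Therefore
\[
\sum_A\pi(A)\frac{\rho_A}{K^2\Lambda_A^6}\le C.
\]
It follows that the sets with $\rho_A>K^2\Lambda_A^6(L_A+2)$ contribute at most $C$ to
$\sum_A\pi(A)L_A$. To every other set, Lemma~\ref{lem-early} applies with $A'=A$ and
$z=\log\{K^2\Lambda_A^6(L_A+2)\}\le C\ell_A$. Averaging over $\pi$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
The function $x\mapsto x^{-1}\log\{K(x+2)\}$ is decreasing, so \eqref{eq-size} gives
$\ell_A/L_A\le C\delta^2$. Every remainder in
Propositions~\ref{prp-upper}--\ref{prp-bayes} is thus at most $C\delta$ times the
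leading term. Together with Proposition~\ref{prp-fwe}, this proves part~1.

For part~2 it remains to show that $L_{A'}\le L_A$ when $A'\preceq A$. Let
$j'\notin A'$. At some cut, $A'$ has $s_{j'}(A')$ members below and $b_{j'}(A')$
non-members above, and $A$ has at least as many of each there. The lowest non-member
$j$ of $A$ above this cut has $s_j(A)\ge s_{j'}(A')$ and $b_j(A)\ge b_{j'}(A')$. The
argument for members is symmetric. Since $H(n,x)$ is nonincreasing in $x$, each
constraint in \eqref{eq-L} for $A'$ is implied by one for $A$.
\end{proof}

\subsection{Comparison with the Weighted Gap Procedures}

Given weights $W'$, write $\underline\lambda_A=\min_{k\in A}(\lambda^k+\log W'_k)$ and
$\overline\lambda_A=\max_{j\notin A}(\lambda^j+\log W'_j)$. The weighted gap procedure
of \citet{BB25} stops and selects $A$ once $\underline\lambda_A-\overline\lambda_A$
reaches a threshold. Their weighted gap-intersection procedure does so once a suitable
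two of $\underline\lambda_A$, $-\overline\lambda_A$ and
$\underline\lambda_A-\overline\lambda_A$ reach their thresholds; which two may be used
depends only on $|A|$. Constant weights give the rules of \citet{SF17}.

\begin{corollary}[Asymptotic Dominance]\label{cor-dom}
Let $(T,D)\in\Delta$ be one of these procedures, with any positive thresholds and any
weights $W_1'\ge\dots\ge W_J'>0$. If $\delta\le1$, then for every $A\in\cA$,
\[
\EE_AT\ge(1-C\delta)L_A\qquad\text{and}\qquad \EE_A\hT\le(1+C\delta)L_A.
\]
\end{corollary}

\begin{proof}
Let $\tau_A\ge T$ be the first time that the condition for selecting $A$ holds. Take
$A'\preceq A$ from Proposition~\ref{prp-minimax}. Within each type, match the members
of $A$ and $A'$ in order, and likewise the non-members. Couple $\PP_A$ and $\PP_{A'}$
by giving matched streams the same data. Then
$\underline\lambda_{A'}\ge\underline\lambda_A$ and
$\overline\lambda_{A'}\le\overline\lambda_A$ at all times, so $\tau_{A'}\le\tau_A$.
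Hence
\[
\PP_A(T\le t)\le\alpha+\beta+\PP_A(\tau_A\le t)\le\alpha+\beta+\PP_{A'}(T\le t).
\]
Insert \eqref{eq-early} and integrate. The second inequality is in
Theorem~\ref{thm-main}.
\end{proof}

We next return to optimality at each individual signal set. Let $I_j$ denote $I_1^j$
for $j\in A$ and $I_0^j$ for $j\notin A$, and put
\[
L_A^0=\max_M\frac{|\log\eps_M|}{\sum_{j\in M}I_j}.
\]
This is the benchmark in Theorems~5.1--5.4 of \citet{BB25}. For a known signal count
it equals $|\log\alpha|/(\min_{k\in A}I_1^k+\min_{j\notin A}I_0^j)$.

\begin{corollary}[Optimality at Every Signal Set]\label{cor-point}
Let $\alpha,\beta\to0$.
\begin{enumerate}
\item If $\log J=o(\kappa)$, then $\EE_A\hT\sim\inf_\Delta\EE_AT\sim L_A^0$, uniformly
in $A$ and the weights, and with no restriction on $K$.
\item Let $K=1$, $l=u=m$ and $\alpha=\beta$. If some $(T',D')\in\Delta$ satisfies
$\max_{A\in\cA}\{\EE_AT'/\inf_\Delta\EE_AT\}\to1$, then $\log J=o(\kappa)$.
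\end{enumerate}
\end{corollary}

\begin{proof}
1. Here $K\le J$, so $\delta\to0$. By Lemma~\ref{lem-basic},
$H_j(n)\ge n(I_j-\sigma^2\theta/2)-\theta^{-1}\log J$ for each $\theta\in(0,1]$. Also
$y_M\le|\log\eps_M|+2\log J$ and $L_A^0\ge\kappa/(2\nu)$. Letting $\theta\to0$
sufficiently slowly gives $L_A\le(1+o(1))L_A^0$.

For the reverse inequality we use Theorem~5.1 of \citet{SF17}. Put
$\varphi(x,y)=x\log\frac{x}{1-y}+(1-x)\log\frac{1-x}{y}$. If $\alpha+\beta<1$ and
$(T,D)\in\Delta$, that theorem bounds $\EE_AT\sum_{j\in M}I_j$ below by
$\varphi(\alpha,\beta)$ when $M$ meets $A^c$, and by $\varphi(\beta,\alpha)$ when $M$
meets $A$. Since $\varphi(x,y)\sim|\log y|$ as $x,y\to0$, we get
$\inf_\Delta\EE_AT\ge(1-o(1))L_A^0$.

2. Let $A_+=\{1,\dots,m\}$ and $A_-=\{J-m+1,\dots,J\}$. By relabeling,
$\inf_\Delta\EE_AT$ does not depend on $A$, so it is at most $(1+C\delta)L_{A_+}$.
Part~2 of Theorem~\ref{thm-main} gives $\max_A\EE_AT'\ge(1-C\delta)L_{A_-}$. Hence
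$L_{A_-}\le(1+o(1))L_{A_+}$.

For both sets $b_j=m$ on members and $b_j=J-m$ on non-members, so the functions $H_j$
agree. The values of $y_M$ differ by $\log\{(1+m)(1+J-m)\}\ge\log J$. By
Lemma~\ref{lem-basic}, $L_{A_-}-L_{A_+}\ge(2\nu)^{-1}\log J$ and
$L_{A_+}\le C(\kappa+\log J)$. Therefore $\log J=o(\kappa+\log J)$, as required.
\end{proof}

\section{Regime of Random Weights}\label{sec-random}

Now let the weights be random and observed before sampling starts, and let them be
independent of the data given the signal set. As in \citet{BB25}, errors must be
controlled conditionally, so a procedure assigns a member of $\Delta$ to each
realization of the weights. Corollaries~\ref{cor-dom} and~\ref{cor-point} are uniform
in the weights. They therefore hold for every weight distribution, without the moment
conditions in Theorems~6.1 and~6.2 of that paper. When the weights carry information
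about the signals, more is true.

\begin{theorem}[Optimality with Informative Random Weights]
Let $A$ have a prior on $\cA$ whose mass depends only on $|A|$. Given $A$, let the
weights be independent, with density $f_1$ for signals and $f_0$ for nulls, where
$f_1(x)f_0(x')\ge f_1(x')f_0(x)$ for $x\ge x'$. If $\delta\le1$, every conditionally
admissible procedure satisfies
\[
\EE T\ge(1-C\delta)\,\EE\hT,
\]
with expectations taken over the signal set, the weights and the data. The competitor
may depend on the prior and on $f_0$ and $f_1$.
\end{theorem}

\begin{proof}
Given the weights, the probability of $A$ is proportional to its prior mass times
$\prod_{k\in A}f_1(W_k)\prod_{j\notin A}f_0(W_j)$. Exchanging an inverted pair does
not decrease this quantity, so the conditional law of $A$ is monotone. Apply part~1 of
Theorem~\ref{thm-main} conditionally and integrate.
\end{proof}

\begin{remark}[Informative, Noisy and Misinformative Weights]
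Normalizing the weights does not change their order. The theorem thus covers the
informative and noisy binary schemes simulated by \citet{BB25}. For their
misinformative scheme, Corollary~\ref{cor-dom} with constant $W'$ shows that $\hT$ is
asymptotically no slower than the unweighted gap rule.
\end{remark}

\section{The Gaussian Case}\label{sec-gauss}

Let every stream test $\mathcal N(0,1)$ against $\mathcal N(\mu,1)$, and take $K=1$,
$l=u=m$ and $\alpha=\beta$. With $I=\mu^2/2$ we have $g(\theta)=I\theta(1-\theta)$, and
\eqref{eq-H} becomes
\[
H(n,x)=\big(\sqrt{nI}-\sqrt x\big)_+^2.
\]

\subsection{Many Signals}

Let $m=J/2$ and $\log J\sim\rho\kappa$ with $\rho>0$. Obtain $A$ from $\{1,\dots,m\}$
by replacing its last $N$ streams with the next $N$, where $\log N\sim\tau\log J$ and
$0\le\tau\le1$. On each side, $(s_j,b_j)$ equals $(N,N)$ or $(0,m)$. Solving
\eqref{eq-L} gives
\[
L_A\sim\frac{\kappa}{I}\,
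\max\Big\{\sqrt\rho+\sqrt{1/2},\ \sqrt{\tau\rho}+\sqrt{\tau\rho+1/2}\Big\}^2.
\]
In particular, misranking $J^{1/4}$ streams around the boundary costs nothing to first
order. A procedure that treats the streams symmetrically has the same ESS at every
set. By Theorem~\ref{thm-main}, that ESS is asymptotically at least the value at
$\tau=1$. The ratio of this value to the one at $\tau=0$ is about $1.70$ for $\rho=1$,
and it tends to $4$ as $\rho\to\infty$. Weights therefore matter at first order as
soon as $\log J$ is comparable to $\kappa$.

\subsection{One Signal}

Let $m=1$ and $A=\{r\}$. Then $b_r=1$, $H_r(n)=nI$ and $y_M\le\kappa+\log(2r)$, so
\[
L_A\le\frac{\kappa+\log(2r)}{I}.
\]
By Proposition~\ref{prp-upper}, $\EE_A\hT$ is bounded in $J$ for fixed $r$ and
$\alpha$.

The threshold of \citet{BB25} is $c=\kappa+\log\max_j\sum_{i\ne j}W_i/W_j$, which
exceeds $\log(W_r/W_j)$ for every $j\ne r$. Their procedure can thus select $\{r\}$
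only when $\lambda^r$ exceeds all the other unweighted LLRs. The probability that this
happens by any fixed time tends to $0$ as $J\to\infty$. Since the error probability is
at most $\alpha<1$, its ESS tends to infinity for every choice of weights.

\section{Conclusion}

Once $\log J$ is comparable to the logarithm of the inverse error level, the optimal
sample sizes at different signal sets cannot in general be attained together, and
prior weights determine which sets should be favored. We have shown that the order of
the weights is all that matters to first order, and that a single procedure makes the
best use of it under every monotone prior.

The results have three limitations. Weights are compared only within a type, so if
all $J$ streams pose different problems the procedure ignores them and our guarantee
requires $\log J=o(\kappa)$. The remainder terms are not claimed to be sharp. Finally,
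the thresholds were chosen for a simple proof, and we have not studied their
performance at moderate error levels.

\appendix
\section{Appendix}

\subsection{Proof of Proposition~\ref{prp-fwe}}

Let $B\in\cA$ be the true set, and fix a candidate $A\in\cA$ with $A\ne B$. The
quantities $s_j,b_j,a_j,R_j$ refer to $A$. Put $r=|B\setminus A|$, $r'=|A\setminus B|$
and $p=r+r'$. Let $\eps$ be $\alpha$ if $r=0$, $\beta$ if $r'=0$, and
$\alpha\wedge\beta$ otherwise. If $r>r'$ then $|A|<u$, and if $r'>r$ then $|A|>l$.
Pairing factors of $U_A$ with factors of $V_A$, we see that certification of $A$ at
time $n$ implies
\begin{equation}\label{eq-cert}
V_A(n)^rU_A(n)^{r'}\le8^{-p}\eps.
\end{equation}

\emph{Step 1: disjoint blocks.} For $j\in B\setminus A$ we construct disjoint sets
$S_j\subseteq R_j$ with
\[
S_j\cap(B\setminus A)=\{j\},\qquad
|S_j|=\max(1,\lfloor b_j/r\rfloor)\ge b_j/(2r).
\]
Treat these $j$ in nondecreasing order of $b_j$. If $b_j<r$, take $S_j=\{j\}$.
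Otherwise add to $j$ another $\lfloor b_j/r\rfloor-1$ unused streams from
$R_j\setminus B$. This is possible because $|R_j\setminus B|\ge b_j-r$, while the total
number of streams added up to and including this step is at most
$r(b_j/r-1)=b_j-r$. Construct sets $S_k\subseteq R_k$ for $k\in A\setminus B$ in the
same way, with $r'$ in place of $r$.

Put $m_j(n)=|S_j|^{-1}\sum_{i\in S_j}e^{\xi_A^i(n)}$. For $i\in R_j$ we have
$s_i\ge s_j$ and $b_i\le b_j$, so $a_i\ge a_j$. Hence, if $r\ge1$,
\[
V_A(n)\ge\sum_{j\in B\setminus A}a_j|S_j|m_j(n)
\ge\frac1{2r}\sum_{j\in B\setminus A}Kw(s_j)m_j(n).
\]
The inequality of arithmetic and geometric means gives
$\prod_{j\in B\setminus A}Kw(s_j)m_j(n)\le(2V_A(n))^r$. The analogous bound holds for
$A\setminus B$ and $U_A$. By \eqref{eq-cert}, if $A$ is ever certified, the event
\[
E=\Big\{\prod_{j\in A\triangle B}m_j(n)\le x\text{ for some }n\Big\},\qquad
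x=4^{-p}\eps\prod_{j\in A\triangle B}\frac1{Kw(s_j)},
\]
occurs.

\emph{Step 2: symmetrization.} Let $\QQ$ be the uniform mixture of $\PP_{B'}$ over the
sets $B'$ obtained from $A$ by flipping one stream in each $S_j$. The set $B$ is one of
these. Each $S_j$ consists of streams of one type, and $E$ is invariant under
permutations of the streams within each $S_j$. So $\PP_{B'}(E)$ is the same for all
$B'$, and $\PP_B(E)=\QQ(E)$. The likelihood ratio of $\QQ$ to $\PP_A$ at time $n$ is
$\prod_jm_j(n)$. Changing measure at the first time this ratio is at most $x$ gives
$\QQ(E)\le x$. Thus $\PP_B(\hD=A)\le x$.

\emph{Step 3: summing over candidates.} List the streams of $A\triangle B$ from top to
bottom, and record for each its type, its side and $s_j(A)$. Given $B$, this record
determines $A$. To see this, let $j\in B\setminus A$. The number of members of $B$ of
its type below $j$ equals $s_j(A)$, plus the number of later entries of that type in
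$B\setminus A$, minus the number of later entries of that type in $A\setminus B$. This
number identifies $j$ among the members of $B$ of its type. A stream
$k\in A\setminus B$ is identified in the same way, from the earlier entries and the
number of non-members of $B$ above it. Consequently
\[
\sum_{A:\,|A\triangle B|=p}\ \prod_{j\in A\triangle B}\frac1{Kw(s_j(A))}
\le\Big(2K\sum_{s\ge0}\frac1{Kw(s)}\Big)^p\le2^p.
\]
Every $A$ with $A\setminus B\ne\emptyset$ has $\eps\le\alpha$, so
$\PP_B(\hD\setminus B\ne\emptyset)\le\alpha\sum_{p\ge1}4^{-p}2^p=\alpha$. The Type~II
bound follows in the same way. \qed

\subsection{Lemmas on Random Walks}

Fix a type and a side. Let $\xi(n)$ have the law of $\xi_A^j(n)$ under $\PP_A$, and put
$I=-\EE\xi(1)$. Then $\EE e^{\xi(1)}=1$ and $\eta\le I\le\nu$. By \eqref{eq-ass}, both
$\EE\xi(1)^2$ and $\EE[\xi(1)^2e^{\xi(1)}]$ are at most $\nu^2$. Set
\[
\sigma^2=2\nu^2e^\nu,\qquad \gamma=\eta^2/(4\sigma^2),\qquad c_1=2\gamma^2/\sigma^2.
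\]

\begin{lemma}\label{lem-basic}
On $[0,1]$ the function $g$ is twice continuously differentiable, with $g(0)=g(1)=0$,
$g'(0)=I\ge2\gamma$, $0\le-g''\le\sigma^2$ and $g(\theta)\ge2\gamma\min(\theta,1-\theta)$.
The function $H(n,x)$ is nonnegative, nonincreasing in $x$, and nondecreasing and
$\nu$-Lipschitz in $n$, with $H(0,x)=0$. Moreover $H(n,x)\ge2\gamma n-x$, and
$H(n,x)\ge n(I-\sigma^2\theta/2)-x/\theta$ for $0<\theta\le1$.
\end{lemma}

\begin{proof}
Since $e^{\theta\xi}\le1+e^\xi$, smoothness follows by dominated convergence. Under the
tilted law with density $e^{\theta\xi(1)+g(\theta)}$, the increment has mean
$-g'(\theta)$ and variance $-g''(\theta)$. Jensen's inequality gives
$g(\theta)\le\theta I\le\nu$, so this variance is at most $2\nu^2e^\nu=\sigma^2$. Hence
$g(\theta)\ge\theta I-\sigma^2\theta^2/2$.

Taking $\theta=1$ shows $\eta/\sigma^2\le1/2$. Taking $\theta=\eta/\sigma^2$ shows
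$\max g\ge2\gamma$. By concavity $g(1/2)\ge\gamma$, which yields the lower bounds on
$g$ and $g'(0)$. The statements about $H$ follow from \eqref{eq-H}, these bounds and
$0\le g(\theta)/\theta\le\nu$.
\end{proof}

\begin{lemma}\label{lem-grow}
If $H(n,x)>0$ and $d>0$, there is $\theta\in(0,1)$ such that
\[
(n+d)g(\theta)-(1-\theta)x-\theta H(n,x)\ge c_1d^2/(n+d).
\]
In particular, $H(n+d,x)\ge H(n,x)+c_1d^2/(n+d)$.
\end{lemma}

\begin{proof}
Let $f(\theta)=ng(\theta)-(1-\theta)x-\theta H(n,x)$, so that $f\le0$ on $[0,1]$. There
is $\theta^*\in[0,1)$ with $f(\theta^*)=f'(\theta^*)=0$. Indeed, if $x>0$, the supremum
in \eqref{eq-H} is attained at an interior point. If $x=0$, then $H(n,0)=nI$ and
$\theta^*=0$ works.

Let $t=4\gamma d/\{\sigma^2(n+d)\}$, which lies in $(0,1)$, and let
$\theta=(1-t)\theta^*+t/2$. Then $f(\theta)\ge-n\sigma^2t^2/8$, and
$g(\theta)\ge t\gamma$ by concavity. Therefore
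\[
f(\theta)+dg(\theta)\ge t\{\gamma d-(n+d)\sigma^2t/8\}=t\gamma d/2=c_1d^2/(n+d).
\]
Dividing by $\theta\le1$ gives the last assertion.
\end{proof}

\begin{lemma}\label{lem-avg}
Let $\xi^1,\dots,\xi^N$ be independent copies of $\xi$, and let $1\le b\le2N$. For
$0<d\le n$ and an integer $t\in[0,n-d]$,
\[
\PP\Big(\frac1N\sum_{i=1}^Ne^{\xi^i(t)}<\frac14e^{-H(n,\log b)}\Big)\le\frac{Cn}{d^2}.
\]
\end{lemma}

\begin{proof}
By monotonicity of $H$ we may replace $\log b$ with $x=\log(2N)$. Write $H=H(n,x)$. We
may also assume that $v:=d/\sqrt n\ge C_0$ for a large constant $C_0=C_0(\eta,\nu)$,
since the bound is otherwise trivial. Then $\sqrt n\ge C_0$ as well. Put
\[
\zeta=\frac{\gamma d}2,\qquad \theta_0=\frac v\zeta=\frac2{\gamma\sqrt n},\qquad
F(\theta)=t\{g(\theta)-\theta g'(\theta)\}+\theta\zeta+v.
\]
For $C_0$ large, $\theta_0\le1$ and $\zeta^2\ge2\sigma^2n$.

\emph{Case 1: $x\ge F(\theta_0)$.} Let $\theta$ be the largest point of $[\theta_0,1]$
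with $F(\theta)\le x$. Either $F(\theta)=x$ or $\theta=1$, so
$(1-\theta)x=(1-\theta)F(\theta)$. Define
\[
\chi_i=e^{\theta\xi^i(t)+tg(\theta)}\,\mathbf 1\{|\xi^i(t)+tg'(\theta)|\le\zeta\}.
\]
Chebyshev's inequality under the tilted law gives $1/2\le\EE\chi_i\le1$. Also
$\chi_i\le e^{F(\theta)-v}\le2Ne^{-v}$. The average of the $\chi_i$ thus has variance at
most $2e^{-v}$. It is at least $1/4$ except with probability $32e^{-v}\le64n/d^2$.

Next, $e^{\xi^i(t)}\ge\chi_ie^{-G}$, where
$G=t\{g(\theta)+(1-\theta)g'(\theta)\}+(1-\theta)\zeta$. It remains to show $G\le H$.
Direct computation gives
\[
(1-\theta)F(\theta)+\theta G=tg(\theta)+2\theta(1-\theta)\zeta+(1-\theta)v.
\]
We have $\theta H\ge ng(\theta)-(1-\theta)F(\theta)$, $v\le\theta\zeta$ and
$g(\theta)\ge2\gamma\theta(1-\theta)$. Hence
\[
\theta(H-G)\ge(n-t)g(\theta)-3\theta(1-\theta)\zeta
\ge\theta(1-\theta)(2\gamma d-3\zeta)\ge0.
\]

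\emph{Case 2: $x<F(\theta_0)$.} Since $g(\theta)-\theta g'(\theta)\le\sigma^2\theta^2/2$,
we have $x\le2\sigma^2/\gamma^2+2v\le3v$ for $C_0$ large. Lemma~\ref{lem-basic} at
$\theta_0$, together with $nI\ge tI+2\gamma d$, gives
\[
H-x\ge nI-\frac{\sigma^2\sqrt n}\gamma-3\zeta-3v\ge tI+\frac{\gamma d}4
\]
for $C_0$ large. The average in the lemma is at least $e^{\xi^1(t)-x}$. It is therefore
at least $e^{-H}$ unless $\xi^1(t)<-tI-\gamma d/4$. By Chebyshev's inequality, this has
probability at most $16\sigma^2n/(\gamma d)^2$.
\end{proof}

\end{document}
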